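# Stable recovery of sparse representations under an arbitrary coherence profile

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tseng bounded the error of noise-constrained $\ell_1$ minimization in terms of the mutual coherence $\mu$. Cai, Wang, and Xu then reached the sharp condition $\mu(2N-1)<1$ for representations with $N$ nonzeros. We allow a separate bound on each inner product of the dictionary, and replace $\mu(2N-1)$ by a restricted Perron root $\theta_N$ of the matrix of these bounds. If $\theta_N<1$ and the tolerance $\delta$ is at least the noise level $\epsilon$, then the $\ell_2$ error is at most $4(1-\theta_N)^{-3/2}(\epsilon+\delta)$. The exponent $3/2$ cannot be lowered in general. For every matrix of bounds, the condition is optimal to within one nonzero: if $\theta_N\ge1$, then some dictionary obeying the bounds, in a suitable dimension, fails at sparsity $N+1$ without noise. With an additional term, the error bounds also cover approximate sparsity and $\delta<\epsilon$.**

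***Index Terms*—Basis pursuit, $\ell_1$-norm minimization, mutual coherence, null space property, overcomplete representation, Perron root, stable recovery.**

## I. Introduction

Many tasks in signal processing require a sparse expansion of a signal that is observed with noise. Let $\Phi=[\phi_1\cdots\phi_m]\in\Re^{n\times m}$ be a dictionary with $\|\phi_j\|_2=1$ for all $j$. Let $y^o=\Phi\alpha^o$ be the clean signal, $y$ the observation, and $\epsilon:=\|y-y^o\|_2$. A standard estimate of $\alpha^o$ is a solution $\alpha^\delta$ of

$$\min_{\alpha\in\Re^m}\|\alpha\|_1\quad\text{subject to}\quad\|\Phi\alpha-y\|_2\le\delta, \tag{1}$$

which we assume to be feasible. In this introduction, $\alpha^o$ is $N$-sparse, i.e., it has at most $N$ nonzeros.

The classical guarantees for (1) use the mutual coherence $\mu:=\max_{i\ne j}|\phi_i^T\phi_j|$. Donoho, Elad, and Temlyakov [6] bounded $\|\alpha^\delta-\alpha^o\|_2$ when $\delta\ge\epsilon$ and $\mu(4N-1)<1$. Tseng [17, Theorem 1] gave $\ell_1$ and $\ell_2$ bounds for $N<(\frac12-O(\mu))\mu^{-1}+1$, and treated $\delta<\epsilon$ by means of an additional constant. Cai, Wang, and Xu [2] proved that

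$$\|\alpha^\delta-\alpha^o\|_2\le\frac{\sqrt{3(1+\mu)}}{1-\mu(2N-1)}\,(\epsilon+\delta) \tag{2}$$

when $\delta\ge\epsilon$ and $\mu(2N-1)<1$, and that this condition on $\mu$ is sharp. For $\delta<\epsilon$, Brugiapaglia and Adcock [1] gave bounds based on the quotient property of Wojtaszczyk [18].

Larger $N$ can be reached by using more information about the magnitudes $|\phi_i^T\phi_j|$. In the noiseless case, this has been done for pairs of orthonormal bases [7], [8], unions of orthonormal bases [10], unions of general dictionaries [12], [13], and the cumulative coherence [16]. Noisy counterparts appear in [14], [15]. Each structure has had its own analysis, and the noisy thresholds can be lower. For two orthonormal bases, Studer and Baraniuk [15] need $N<\frac23\mu^{-1}$, against the noiseless $(\sqrt2-\frac12)\mu^{-1}$, and they ask whether the loss is intrinsic. Magnitudes can also be used to bound restricted isometry constants. Kümmerle and Mixon [11] recently showed that such bounds can pass the square-root barrier associated with coherence.

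In this paper, we treat all patterns of magnitudes at once. A *coherence profile* is a symmetric matrix $M\in\Re^{m\times m}$ with nonnegative entries and zero diagonal. Let $\mathcal D(M)$ be the class of dictionaries with $m$ unit columns, and any number of rows, such that

$$|\phi_i^T\phi_j|\le M_{ij}\qquad\forall i\ne j.$$

For a given dictionary, one may take equality here. For nonempty $\mathcal J\subseteq\{1,\dots,m\}$ with complement $\mathcal J_c$, define

$$\begin{aligned}\theta(\mathcal J)&:=\max\{t\ge0\mid tu\le Mu,\ \|u_{\mathcal J_c}\|_1\le\|u_{\mathcal J}\|_1\text{ for some }u\ge0,\ u\ne0\},\\ \theta_N&:=\max_{|\mathcal J|=N}\theta(\mathcal J).\end{aligned} \tag{3}$$

Vector inequalities are componentwise, and the first maximum is attained by compactness. Without the $\ell_1$ constraint, it is the Collatz–Wielandt formula for the Perron root of $M$. The definition is motivated by the inequality $|h|\le M|h|$ for null vectors $h$ of $\Phi$, which was used for particular profiles in [7], [10]. If all off-diagonal entries of $M$ equal $\mu$ and $m\ge2N$, then $\theta_N=\mu(2N-1)$.

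Our main result, Theorem 1, gives

$$\|\alpha^\delta-\alpha^o\|_2\le\frac{4(\epsilon+\delta)}{(1-\theta_N)^{3/2}} \tag{4}$$

whenever $\Phi\in\mathcal D(M)$, $\theta_N<1$, and $\delta\ge\epsilon$. The constant has no other dependence on $\Phi$, $m$, $n$, or $N$. The theorem also gives $\ell_1$ bounds and covers $\delta<\epsilon$. For a constant profile, it implies both [17, Theorem 1] and (2). For other profiles, it can allow $N$ of order $\mu^{-2}$; see Example 1.

We prove three sharpness results.

- The null space inequality behind the $\ell_1$ bound has the best possible constant for each profile to which it applies (Lemma 3).
- The exponent $3/2$ in (4) cannot be lowered, although the exponent in (2) is $1$ (Example 2).
- For every $M$, if $\theta_N\ge1$, then noiseless recovery of some $(N+1)$-sparse vector fails for some $\Phi\in\mathcal D(M)$ (Theorem 2).

As an application, recovery is stable when all principal submatrices of $M$ of order at most $2N$ have spectral norm below $4/5$, and $4/5$ is optimal (Corollary 2). Applying the sharp restricted isometry theorem of Cai and Zhang [3] would require $1/\sqrt2$.

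Our optimality statements concern the class $\mathcal D(M)$, in which $n$ is free. An individual dictionary can do better because of cancellation among its inner products, as random dictionaries do [9]. Also, $\theta(\mathcal J)$ can be found by bisection and linear programming (Lemma 2), but we give no efficient algorithm for $\theta_N$.

## II. Matrix Notations and Comparison Lemmas

Fix a profile $M$ and let $A:=I-M$. We write $u_{\mathcal K}$, $\Phi_{\mathcal K}$, and $M_{\mathcal J\mathcal K}$ for subvectors and submatrices, and $\|\alpha\|_0$ for the number of nonzeros of $\alpha$. Absolute values and minima of vectors are taken componentwise. Let

$$\rho(\mathcal K):=\|M_{\mathcal K\mathcal K}\|_2,\qquad\rho(\emptyset):=0,\qquad\rho_k:=\max_{|\mathcal K|\le k}\rho(\mathcal K).$$

By the Perron–Frobenius theorem, for $\mathcal K\ne\emptyset$, $\rho(\mathcal K)$ is an eigenvalue of $M_{\mathcal K\mathcal K}$ with a nonnegative eigenvector. Padding it with zeros gives a vector $v$ with

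$$v\ge0,\quad v\ne0,\quad\mathrm{supp}(v)\subseteq\mathcal K,\quad Mv\ge\rho(\mathcal K)v. \tag{5}$$

If $|\mathcal K|\le2N$, then the $N$ largest entries of $v$ carry at least half of $\|v\|_1$. Hence

$$\rho_{2N}\le\theta_N. \tag{6}$$

If $\rho(\mathcal K)<t$, then $I-M_{\mathcal K\mathcal K}/t$ is positive definite, and the Neumann series shows that its inverse has nonnegative entries.

The matrix $A$ is usually indefinite. The first lemma lets us discard the part of a vector on which its quadratic form is negative.

*Lemma 1:* If $\Phi\in\mathcal D(M)$ and $|h|=g+u$ with $g,u\ge0$, then

$$\|\Phi h\|_2^2\ge g^TAg+2g^TAu.$$

*Proof:* Changing signs of columns preserves $\mathcal D(M)$, so we may assume that $h=g+u$. The matrix $G:=\Phi^T\Phi$ satisfies $G\ge A$ entrywise, and $\|\Phi h\|_2^2=g^TGg+2g^TGu+\|\Phi u\|_2^2$. ■

For $t>0$ and $c\in\Re^m$, let

$$Z(t,c):=\{z\ge0\mid z-Mz/t\ge c\}.$$

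Given a nonempty $\mathcal J$, let $c^\gamma$ be the vector equal to $1$ on $\mathcal J$ and to $-\gamma$ on $\mathcal J_c$. Every $z\in Z(t,c^\gamma)$ has $z_i\ge1$ for $i\in\mathcal J$. Part (a) of the next lemma belongs to the least element theory of Cottle and Veinott [5]; we include its short proof.

*Lemma 2:* Let $t>0$.

(a) If $Z(t,c)\ne\emptyset$, then it has a componentwise least element $z$. On $\mathcal K:=\mathrm{supp}(z)$ we have $(z-Mz/t)_{\mathcal K}=c_{\mathcal K}$, and $\rho(\mathcal K)<t$.

(b) $Z(t,c^1)$ is nonempty if $t>\theta(\mathcal J)$, and empty if $t<\theta(\mathcal J)$.

*Proof:* (a) Since $M\ge0$, the set $Z(t,c)$ is closed under componentwise minima. Thus a minimizer $z$ of $\|z\|_1$ over this set is its least element. If the inequality in a row $i\in\mathcal K$ were strict, we could decrease $z_i$. If $\rho(\mathcal K)\ge t$, we could subtract a small multiple of the vector in (5).

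(b) If $Z(t,c^1)=\emptyset$, then Farkas' lemma gives $u\ge0$ with $tu\le Mu$ and $(c^1)^Tu>0$. Hence $t\le\theta(\mathcal J)$. Conversely, let $z\in Z(t,c^1)$ and let $u$ attain $\theta(\mathcal J)$ in (3). Then

$$0\le(c^1)^Tu\le z^T(u-Mu/t)\le(1-\theta(\mathcal J)/t)\,z^Tu.$$

Since $z^Tu\ge\|u_{\mathcal J}\|_1>0$, we get $\theta(\mathcal J)\le t$. ■

The next lemma solves a worst-case problem over all of $\mathcal D(M)$ by one linear program.

*Lemma 3:* Suppose that $Z(1,c)$ is nonempty, with least element $z\ne0$. Then $c^Tz>0$ and

$$c^T|h|\le\sqrt{c^Tz}\,\|\Phi h\|_2\qquad\forall\Phi\in\mathcal D(M),\ h\in\Re^m. \tag{7}$$

No smaller constant can replace $\sqrt{c^Tz}$.

*Proof:* Let $\mathcal K:=\mathrm{supp}(z)$. By Lemma 2(a), $A_{\mathcal K\mathcal K}$ is positive definite and $(Az)_{\mathcal K}=c_{\mathcal K}$. In particular, $c^Tz=z^TAz>0$.

Put $g:=\min\{|h|,z\}$ and $u:=|h|-g$. If $u_i>0$, then $g_i=z_i$, and $g\le z$ gives $(Ag)_i\ge(Az)_i\ge c_i$. Hence $g^TAu\ge c^Tu$. Since $g$ is supported in $\mathcal K$,

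$$0\le(g-z)^TA(g-z)=g^TAg-2c^Tg+c^Tz.$$

Lemma 1 now gives $\|\Phi h\|_2^2\ge2c^T|h|-c^Tz$. Applying this to $sh$ with $s>0$ yields $2c^T|h|\le s\|\Phi h\|_2^2+c^Tz/s$. Taking the infimum over $s$ proves (7).

For sharpness, take a dictionary whose Gram matrix is $A_{\mathcal K\mathcal K}$ on $\mathcal K\times\mathcal K$ and agrees with $I$ elsewhere. It lies in $\mathcal D(M)$, and for $h=z$ both sides of (7) equal $c^Tz$. ■

## III. Stable Recovery from a Coherence Profile

From now on, $\alpha^o$ is arbitrary and $\mathcal J$ is any set of $N\ge1$ indices. Define $\tau(\gamma):=\sqrt{(c^\gamma)^Tz}$, where $z$ is the least element of $Z(1,c^\gamma)$, and put $\tau(\gamma):=\infty$ if this set is empty.

For $\delta<\epsilon$, we use Tseng's constant [17] and the quotient constant of [1], [18]:

$$L_k:=\max_{\mathrm{rank}\,\Phi_{\mathcal K}=|\mathcal K|\le k}\ \max_{\|d\|_2=1}\|(\Phi_{\mathcal K}^T\Phi_{\mathcal K})^{-1}\Phi_{\mathcal K}^Td\|_1,\qquad Q:=\sup_{\|d\|_2=1}\ \inf_{\Phi\beta=d}\|\beta\|_1.$$

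Here $Q=\infty$ if the columns of $\Phi$ do not span $\Re^n$. With $k:=\|\alpha^\delta\|_0+\|\alpha^o\|_0$, let

$$\lambda:=\begin{cases}\min\{L_k\sqrt{\epsilon^2-\delta^2},\ Q(\epsilon-\delta)\}&\text{if }\delta<\epsilon,\\0&\text{if }\delta\ge\epsilon,\end{cases}\qquad\xi:=\lambda+2\|\alpha^o_{\mathcal J_c}\|_1.$$

Thus $\xi=0$ when $\delta\ge\epsilon$ and $\mathrm{supp}(\alpha^o)\subseteq\mathcal J$.

*Theorem 1:* Let $\Phi\in\mathcal D(M)$, and let $\alpha^\delta$ be any solution of (1).

(a) For every $\gamma\in[0,1)$ with $\tau(\gamma)<\infty$,

$$\|\alpha^\delta-\alpha^o\|_1\le\frac{2\tau(\gamma)(\epsilon+\delta)+(1+\gamma)\xi}{1-\gamma}. \tag{8}$$

(b) If $\theta(\mathcal J)<1$, then

$$\|\alpha^\delta-\alpha^o\|_1\le\frac{2\sqrt N(\epsilon+\delta)}{(1-\theta(\mathcal J))^{3/2}}+\frac{1+\theta(\mathcal J)}{1-\theta(\mathcal J)}\,\xi. \tag{9}$$

(c) If $\theta_N<1$, then

$$\|\alpha^\delta-\alpha^o\|_2\le\frac{4(\epsilon+\delta)+5\xi/\sqrt N}{(1-\theta_N)^{3/2}}. \tag{10}$$

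*Proof:* Let $h:=\alpha^\delta-\alpha^o$ and $e:=y-y^o$. Then $\|\Phi h\|_2\le\epsilon+\delta$. We first check that

$$\|\alpha^\delta\|_1\le\|\alpha^o\|_1+\lambda. \tag{11}$$

If $\delta\ge\epsilon$, then $\alpha^o$ is feasible for (1), so (11) holds. If $\delta<\epsilon$, we move $\alpha^o$ into the feasible set, as in [1], [17]. Any $\beta$ with $\Phi\beta=(1-\delta/\epsilon)e$ makes $\alpha^o+\beta$ feasible, which gives the bound involving $Q$.

For the other bound, the quadratic $s\mapsto\|e-s\Phi h\|_2^2-\delta^2$ is positive at $0$ and nonpositive at $1$. Its roots are positive, with product $(\epsilon^2-\delta^2)/\|\Phi h\|_2^2$. The smaller root $s$ therefore satisfies $\|s\Phi h\|_2\le\sqrt{\epsilon^2-\delta^2}$. Since $s\Phi h$ lies in the span of at most $k$ independent columns, it equals $\Phi\beta$ for some $\beta$ with $\|\beta\|_1\le L_k\sqrt{\epsilon^2-\delta^2}$. Again $\alpha^o+\beta$ is feasible, and (11) follows.

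By the triangle inequality, $\|\alpha^\delta\|_1\ge\|\alpha^o_{\mathcal J}\|_1-\|h_{\mathcal J}\|_1+\|h_{\mathcal J_c}\|_1-\|\alpha^o_{\mathcal J_c}\|_1$. Together with (11), this gives

$$\|h_{\mathcal J_c}\|_1\le\|h_{\mathcal J}\|_1+\xi. \tag{12}$$

(a) Lemma 3 with $c=c^\gamma$ gives

$$\|h_{\mathcal J}\|_1\le\gamma\|h_{\mathcal J_c}\|_1+\tau(\gamma)\|\Phi h\|_2,$$

which is a robust null space property in the sense of [9, Ch. 4]. Add twice this inequality to $1+\gamma$ times (12). The result is $(1-\gamma)\|h\|_1\le2\tau(\gamma)\|\Phi h\|_2+(1+\gamma)\xi$.

(b) Fix $t\in(\theta(\mathcal J),1)$. By Lemma 2, $Z(t,c^1)$ has a least element $\hat z$. Since $\hat z_i\ge1$ on $\mathcal J$,

$$A\hat z=(1-t)\hat z+t(\hat z-M\hat z/t)\ge(1-t)\hat z+tc^1\ge c^t.$$

Thus $Z(1,c^t)$ has a least element $z\le\hat z$, and $\rho(\mathrm{supp}(z))\le\rho(\mathrm{supp}(\hat z))<t$. It follows that

$$(1-t)\|z\|_2^2\le z^TAz=\tau(t)^2=(c^t)^Tz\le\sqrt N\|z\|_2.$$

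Hence $\tau(t)^2\le N/(1-t)$. Use (8) with $\gamma=t$, and let $t\downarrow\theta(\mathcal J)$.

(c) Fix $\theta\in(\theta_N,1)$ and put

$$\eta:=\tfrac23(1-\theta),\qquad t:=\theta(1+\eta),\qquad\kappa:=1+\eta/2.$$

Then $1-t=(1-\theta)(1-2\theta/3)>0$. We split $|h|$ into a part controlled by $\|\Phi h\|_2$ and a part to which (3) applies.

*Step 1: The splitting.* Let $u$ maximize $\|u\|_1$ subject to

$$0\le u\le|h|,\qquad tu\le Mu.$$

Put $g:=|h|-u$ and $\mathcal K:=\mathrm{supp}(g)$. For $i\in\mathcal K$ we have $(Mu)_i=tu_i$, since otherwise $u_i$ could be increased. Also $\rho(\mathcal K)<t$, since otherwise a small multiple of the vector in (5) could be added to $u$. Lemma 1 therefore yields

$$\|\Phi h\|_2^2\ge(1-t)D,\qquad D:=\|g\|_2^2+2g^Tu=\|h\|_2^2-\|u\|_2^2. \tag{13}$$

We will prove that

$$\|u\|_2\le\frac{\kappa\sqrt{2D}}{\eta}+\frac{2\kappa}{\eta^{3/2}}\frac{\xi}{\sqrt N}. \tag{14}$$

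For this we may assume that $u\ne0$.

*Step 2: Use of $\theta_N$.* Let $p:=u+Mu/\theta$, so that $p\ge2\kappa u$. Let $\mathcal P$ index $N$ largest entries of $p$, and put $\sigma:=\min_{i\in\mathcal P}p_i$.

Let $u'$ agree with $Mu/\theta$ on $\mathcal P$ and with $u$ on $\mathcal P_c$. Then $u'\ge u$ and $\theta u'\le Mu\le Mu'$. Since $\theta>\theta_N$, (3) forces $\|u'_{\mathcal P}\|_1\le\|u'_{\mathcal P_c}\|_1$, that is, $\|p_{\mathcal P}\|_1\le\|u\|_1$. Since $\|p_{\mathcal P}\|_1=N\sigma+\sum_{i=1}^m\max\{p_i-\sigma,0\}$, we obtain

$$N\sigma\le\sum_{i\in\mathcal J}\max\{p_i,\sigma\}\le\|u\|_1. \tag{15}$$

*Step 3: A bound on $\|u\|_2$.* By $tu\le Mu$, the symmetry of $M$, and (6),

$$\begin{aligned}t\|u_{\mathcal P}\|_2^2&\le u_{\mathcal P}^TM_{\mathcal P\mathcal P}u_{\mathcal P}+u_{\mathcal P_c}^TM_{\mathcal P_c\mathcal P}u_{\mathcal P}\\&\le\theta\|u_{\mathcal P}\|_2^2+\sum_{j\notin\mathcal P}u_j(Mu)_j.\end{aligned}$$

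For $j\notin\mathcal P$, we have $(Mu)_j=\theta(p_j-u_j)\le\theta(\sigma-u_j)$. Dividing by $\theta$ and using $\eta\le1$ gives

$$\eta\|u\|_2^2\le\eta\|u_{\mathcal P}\|_2^2+\|u_{\mathcal P_c}\|_2^2\le X^2,\qquad X:=\sqrt{\sigma\|u\|_1}. \tag{16}$$

In particular, $\sigma>0$.

*Step 4: A bound on $X$.* Let $w:=2u+g$, so that $g^Tw=D$. By (12),

$$\|u\|_1=\|h\|_1-\|g\|_1\le2\|h_{\mathcal J}\|_1+\xi-\|g_{\mathcal J}\|_1=\|w_{\mathcal J}\|_1+\xi.$$

For every $i$,

$$w_i\le\frac{\max\{p_i,\sigma\}}{\kappa}+\frac{\kappa g_iw_i}{\sigma}.$$

Indeed, this is clear if $w_i\le\sigma/\kappa$. Otherwise, it follows from $2u_i\le p_i/\kappa$ and $g_i\le\kappa g_iw_i/\sigma$. Summing over $\mathcal J$ and using (15), we get

$$\|u\|_1\le\|u\|_1/\kappa+\kappa D/\sigma+\xi.$$

Multiply by $\sigma$. Since $1-1/\kappa=\eta/(2\kappa)$, and $\sigma\le X/\sqrt N$ by (15),

$$X^2\le\frac{2\kappa^2}{\eta}D+\frac{2\kappa\xi}{\eta\sqrt N}X.$$

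Hence $X\le\kappa\sqrt{2D/\eta}+2\kappa\xi/(\eta\sqrt N)$. With (16), this proves (14).

Finally, (13), (14), and the triangle inequality in $\Re^2$ give

$$\|h\|_2\le\left(\frac{1+2\kappa^2/\eta^2}{1-t}\right)^{1/2}(\epsilon+\delta)+\frac{2\kappa}{\eta^{3/2}}\frac{\xi}{\sqrt N}.$$

The constants satisfy

$$(1-\theta)^3\,\frac{1+2\kappa^2/\eta^2}{1-t}=9+\frac{9\theta^2}{2(3-2\theta)}<16,\qquad(1-\theta)^{3/2}\frac{2\kappa}{\eta^{3/2}}\le\frac83\left(\frac32\right)^{3/2}<5.$$

Letting $\theta\downarrow\theta_N$ proves (10). ■

The following remarks relate Theorem 1 to earlier work.

1. *Mutual coherence.* Let $M_{ij}=\mu$ for $i\ne j$, let $\mathcal J=\mathrm{supp}(\alpha^o)$, and assume that $\mu(2N-1)<1$. Take $\gamma=\mu N/(1-\mu(N-1))$. The least element of $Z(1,c^\gamma)$ equals $1/(1-\mu(N-1))$ on $\mathcal J$ and $0$ elsewhere, so $\tau(\gamma)^2=N/(1-\mu(N-1))$.

   Tseng's $\ell_1$ bound [17, (14)] is (8) with this value of $\tau$, with $\gamma$ increased by the factor $1+\mu^2(N-1)$, and with $\xi$ increased to $L_k(\epsilon+\delta)$ when $\delta<\epsilon$. His $\ell_2$ bound follows from it through $(1+\mu)\|h\|_2^2\le\|\Phi h\|_2^2+\mu\|h\|_1^2$ [17, Lemma 1(a)]. Thus (8) implies both. For $\delta\ge\epsilon$, the same step turns (8) into (2) without the factor $\sqrt3$.

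2. *Cumulative coherence.* Let $\mu_1(k)$ be the largest sum of at most $k$ entries in a row of $M$. Summing the rows of $tu\le Mu$ over $\mathcal J$ gives
$$\theta_N\le\mu_1(N-1)+\mu_1(N).$$
So Tropp's noiseless condition $\mu_1(N-1)+\mu_1(N)<1$ [16] implies $\theta_N<1$. Together with (6), this also gives $\theta_N=\mu(2N-1)$ for the constant profile with $m\ge2N$.

3. *Two orthonormal bases.* Let $M$ equal $\mu$ between the two blocks and $0$ within them. Let $t>0$ and $u$ be as in (3), with block sums $0<s_1\le s_2$, and put $x:=s_1/s_2$. If $\mathcal J$ has $N_l$ indices in block $l$, then
$$\tfrac12(s_1+s_2)\le\min\{s_1,\mu N_1s_2/t\}+\mu N_2s_1/t\le(1-x+\mu N/t)s_1.$$
Hence $\mu N/t\ge x+\frac1{2x}-\frac12\ge\sqrt2-\frac12$. This is essentially the calculation in [7]. It shows that $\theta_N<1$ throughout the noiseless range of [7].

4. *Underestimated noise.* For $\delta<\epsilon$, some quantity besides $M$ must enter the bound. If $\mathcal D(M)$ has an overcomplete member, then $|h|\le M|h|$ for a null vector $h\ne0$, so $\|M\|_2\ge1$. Take a square $\Phi\in\mathcal D(M)$ with Gram matrix $I-sM$, where $0<s<1/\|M\|_2$. Let the noise point along a left singular vector for the smallest singular value. Then every feasible $\alpha$ has $\|\alpha-\alpha^o\|_2\ge(\epsilon-\delta)/\sqrt{1-s\|M\|_2}$, which is unbounded as $s\uparrow1/\|M\|_2$.

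The first example shows how much weaker $\theta_N<1$ can be than the conditions in Remarks 1 and 2.

*Example 1:* Let $n\ge2$ and $\mu=n^{-1/2}$. Let $\Phi$ consist of the $n$ coordinate vectors and $\phi_{n+1}=(\mu,\dots,\mu)^T$, and let $M$ be its own profile. Then $\mu_1(k)=k\mu$ for $k\le n$, so the conditions in Remarks 1 and 2 require $N<(\sqrt n+1)/2$.

If $0\le u\le Mu$ and $u\ne0$, we can scale $u$ so that $u_{n+1}=1$. The other entries are then at most $\mu$, and their sum is at least $\sqrt n$. Hence $2\|u_{\mathcal J}\|_1-\|u\|_1\le1+2(N-1)\mu-\sqrt n$, and $\theta_N<1$ whenever

$$N<1+\tfrac12(n-\sqrt n).$$

The null vector $(\mu,\dots,\mu,-1)^T$ shows that this is the exact recovery threshold of $\Phi$.

The second example shows that the exponent in (4) is optimal, even when $\delta=\epsilon$ and the mutual coherence tends to zero.

*Example 2:* Let $r$ be a large integer; all asymptotic notation refers to $r\to\infty$. Put

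$$\eta:=\frac1r,\quad N:=r^5,\quad\beta:=\frac{1-4\eta}3,\quad f:=1-6\beta^2-\eta^2,\quad\omega:=\sqrt{\frac{f\eta}{rN}}.$$

Then $f\to\frac13$ and $r\omega/\eta=O(\eta^{3/2})$. Split the indices into groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of sizes $N,2N,r$. For $i\ne j$, let

$$M_{ij}:=\begin{cases}2/(3(N-1))&\text{within }\mathcal G_1,\\ \beta/N&\text{between }\mathcal G_1\text{ and }\mathcal G_2,\\ \omega&\text{between }\mathcal G_2\text{ and }\mathcal G_3,\\ (1-2\eta)/(r-1)&\text{within }\mathcal G_3,\\0&\text{otherwise.}\end{cases}$$

We claim that

$$1-2\eta\le\theta_N<1-\eta. \tag{17}$$

The lower bound follows from (6), since $\rho(\mathcal G_3)=1-2\eta$. For the upper bound, let $t:=1-\eta$ and suppose that $u\ge0$, $u\ne0$, and $tu\le Mu$. Let $s_l$ be the sum of $u$ over $\mathcal G_l$. Summing rows over $\mathcal G_1$ and over $\mathcal G_3$ gives

$$s_1\le\bar s\,s_2,\qquad s_3\le\frac{r\omega}\eta s_2,\qquad\text{where }\bar s:=\frac{\beta}{t-2/3}=\frac{1-4\eta}{1-3\eta}\le1-\eta.$$

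So we may scale $u$ to have $s_2=1$. For $i\in\mathcal G_1$,

$$2Nu_i-s_1\le\frac2t\left(\frac23s_1+\beta\right)-s_1+O(1/N)\le\bar s+O(1/N).$$

The last step holds because $\frac2t(\frac23s_1+\beta)-s_1$ increases with $s_1$ and equals $\bar s$ at $s_1=\bar s$. For $i\in\mathcal G_2$,

$$2Nu_i\le\frac2t(\beta s_1+N\omega s_3)\le\frac2t(\beta s_1+f)\le s_1+1-\eta.$$

Every set $\mathcal I$ of size $N$ therefore satisfies

$$2\|u_{\mathcal I}\|_1\le s_1+1-\eta+O(1/N)+2s_3<s_1+1\le\|u\|_1.$$

This proves (17).

Next we construct the dictionary. Let $e^l$ be the indicator vector of $\mathcal G_l$, and put

$$v:=6\beta e^1+e^2+(N\omega/\eta)e^3.$$

Direct calculation gives $Av=\eta^2e^2$. Since $M$ is irreducible, it has a positive Perron vector $\pi$, and $(1-\|M\|_2)\pi^Tv=\pi^TAv>0$. Thus $A$ is positive definite, and $A=\Phi^T\Phi$ for an invertible $\Phi\in\mathcal D(M)$.

Take $\mathcal J=\mathcal G_1$ and $c=c^1$. Then $c^Tv=-(8+o(1))\eta N$ and $v^TAv=2\eta^2N$. Define $w$ by $\Phi^Tw=c$. The vectors $e^1,e^3,v$ are mutually $A$-orthogonal, and they span an $A$-invariant subspace containing $c$. Therefore

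$$\|w\|_2^2=c^TA^{-1}c=3N+\frac r{2\eta}+\frac{(c^Tv)^2}{v^TAv}=O(N).$$

The positive vector $h:=v+10\eta e^1$ satisfies

$$c^Th=(2+o(1))\eta N,\qquad\|\Phi h\|_2^2=\tfrac{106}3\eta^2N,\qquad\|h\|_2^2\ge\|h_{\mathcal G_3}\|_2^2=fN/\eta.$$

Let $\alpha^o$ equal $-h$ on $\mathcal J$ and $0$ elsewhere, and set

$$\bar\alpha:=\alpha^o+h,\qquad\delta:=\frac{\|w\|_2\|\Phi h\|_2^2}{2c^Th},\qquad y:=\Phi\bar\alpha-\delta\frac w{\|w\|_2}.$$

Expanding $\|y-\Phi\alpha^o\|_2^2$ shows that $\epsilon=\delta=O(\eta\sqrt N)$. Every $\alpha$ feasible for (1) satisfies

$$\|\alpha\|_1\ge-c^T\alpha=-w^T\Phi\alpha\ge-w^Ty-\delta\|w\|_2=\|\bar\alpha\|_1,$$

and equality forces $\Phi\alpha=\Phi\bar\alpha$. Since $\bar\alpha$ is feasible, it is the unique solution of (1). By (17), there is an absolute constant $C>0$ such that

$$\|\alpha^\delta-\alpha^o\|_2\ge C\eta^{-3/2}(\epsilon+\delta)\ge C(1-\theta_N)^{-3/2}(\epsilon+\delta),$$

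while $\theta_N\to1$.

To make the dictionary overcomplete, append the $4N$ unit vertices of a centered regular simplex in an orthogonal subspace. This changes neither the solution nor (17), since the appended block has coherence $1/(4N-1)$ and the inequality $tu\le Mu$ decouples over the two blocks.

## IV. Failure of Recovery Beyond the Threshold

Say that $\Phi$ *fails on* $\mathcal J$ if $\Phi h=0$ for some $h\ne0$ with $\|h_{\mathcal J_c}\|_1\le\|h_{\mathcal J}\|_1$. In that case, let $\alpha^o$ agree with $h$ on $\mathcal J$ and vanish elsewhere. Then $\alpha^o-h$ represents the same signal with no larger $\ell_1$-norm. So $\alpha^o$ is not the unique solution of (1), even for $\epsilon=\delta=0$.

The next theorem is a converse to Theorem 1 for every profile. Converses for the constant profile and for two orthonormal bases are given in [2] and [8]. The proof enlarges an index set in the manner of Chandrasekaran's method for linear complementarity problems [4].

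*Theorem 2:* Let $M$ be any profile, $\mu:=\max_{i,j}M_{ij}$, and $|\mathcal J|=N\ge1$.

(a) If $\theta(\mathcal J)\ge1$, then some $\Phi\in\mathcal D(M)$ fails on $\mathcal J\cup\{k\}$ for some index $k$.

(b) If $(1-\mu/2)\,\theta(\mathcal J)>1$, then some $\Phi\in\mathcal D(M)$ fails on $\mathcal J$.

(c) If $(1-1/N)\,\theta(\mathcal J)>1$, then some $\Phi\in\mathcal D(M)$ fails on a set of size $N$.

*Proof:* Suppose first that $\rho(\mathcal J)\ge1$. The matrix $I-M_{\mathcal J\mathcal J}/\rho(\mathcal J)$ is positive semidefinite and singular. Extended by an identity block, it is the Gram matrix of a member of $\mathcal D(M)$ with a null vector supported in $\mathcal J$. All three conclusions follow. So assume that $\rho(\mathcal J)<1$.

Suppose that $1\le t<\theta(\mathcal J)$, and write $c:=c^1$ and $\eta:=1-1/t$. Call $\mathcal K\supseteq\mathcal J$ *admissible* if

$$\rho(\mathcal K)<1\quad\text{and}\quad z:=(I-M_{\mathcal K\mathcal K}/t)^{-1}c_{\mathcal K}\ge0.$$

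The set $\mathcal J$ is admissible. Take a maximal admissible $\mathcal K$, with its vector $z$. By Lemma 2(b), $Z(t,c)$ is empty, so $z$ padded with zeros violates a row $k\notin\mathcal K$. With $b:=(M_{ik})_{i\in\mathcal K}$, this means that

$$b^Tz>t.$$

Let $\mathcal K':=\mathcal K\cup\{k\}$. Then $(I-M_{\mathcal K'\mathcal K'}/t)\binom z0\le c_{\mathcal K'}$. If $\rho(\mathcal K')<1$, multiplying by the nonnegative inverse would show that $\mathcal K'$ is admissible. Hence $A_{\mathcal K'\mathcal K'}$ is not positive definite. Taking its Schur complement gives

$$q:=b^Tx\ge1,\qquad\text{where }x:=A_{\mathcal K\mathcal K}^{-1}b\ge0.$$

The matrix

$$\begin{bmatrix}A_{\mathcal K\mathcal K}&-b/\sqrt q\\-b^T/\sqrt q&1\end{bmatrix}$$

has Schur complement zero, so it is positive semidefinite. Extended by an identity block, it is the Gram matrix of some $\Phi\in\mathcal D(M)$. This $\Phi$ has the null vector $h$ given by $h_{\mathcal K}=x$, $h_k=\sqrt q$, and zeros elsewhere.

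Since $M_{\mathcal K\mathcal K}x=x-b$ and $z_i\ge1$ on $\mathcal J$,

$$d:=c_{\mathcal K}^Tx=z^T(x-M_{\mathcal K\mathcal K}x/t)=\eta z^Tx+\frac{b^Tz}t>1+\eta\|x_{\mathcal J}\|_1. \tag{18}$$

Note that $d=\|x_{\mathcal J}\|_1-\|x_{\mathcal K\setminus\mathcal J}\|_1$.

(a) If $\theta(\mathcal J)>1$, take $t=1$. Then $d+\sqrt q>0$, so $\Phi$ fails on $\mathcal J\cup\{k\}$. If $\theta(\mathcal J)=1$, apply what has been proved to $sM$, and let $s\downarrow1$. Along a subsequence, $k$ is fixed, and the Gram matrices and normalized null vectors converge. The limit gives a member of $\mathcal D(M)$ that fails on $\mathcal J\cup\{k\}$.

(b) Choose $t$ so that $\eta=\mu/2$. Since $d>0$, we have $\|x_{\mathcal J}\|_1\ge\|x\|_1/2\ge q/(2\mu)$. Then (18) gives $d>1+q/4\ge\sqrt q$, so $\Phi$ fails on $\mathcal J$.

(c) Choose $t$ so that $\eta=1/N$, and let $x_i$ be a smallest entry of $x_{\mathcal J}$. By (18), $d>x_i$. The quantity $\|h_{\mathcal I}\|_1-\|h_{\mathcal I_c}\|_1$ equals $d-\sqrt q$ for $\mathcal I=\mathcal J$, and $d-2x_i+\sqrt q$ for $\mathcal I=(\mathcal J\setminus\{i\})\cup\{k\}$. The two values have a positive sum, so $\Phi$ fails on one of these sets. ■

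By Theorems 1 and 2(a), the largest sparsity at which recovery is guaranteed throughout $\mathcal D(M)$ is either the largest $N$ with $\theta_N<1$ or one more. Since $\theta_N$ is positively homogeneous in $M$, the two theorems also convert any noiseless guarantee for such a class into a noisy one with explicit constants.

*Corollary 1:* Let $0<s<1$ and $1\le N<m$. Suppose that, for every dictionary in $\mathcal D(M/s)$, every $(N+1)$-sparse $\alpha^o$ is the unique solution of (1) when $\epsilon=\delta=0$. Then $\theta_N<s$. Consequently, (10) holds with $s$ in place of $\theta_N$ for every $\Phi\in\mathcal D(M)$.

## V. Stable Recovery from Submatrix Norms

For $\Phi\in\mathcal D(M)$, the restricted isometry constant $\max_{|\mathcal K|\le2N}\|\Phi_{\mathcal K}^T\Phi_{\mathcal K}-I\|_2$ is at most $\rho_{2N}$; see [11, Section 2.3]. Cai and Zhang [3] proved that (1), with $\delta\ge\epsilon$, is stable when this constant is below $1/\sqrt2$, and that $1/\sqrt2$ is sharp. When the bound is known for $\rho_{2N}$ itself, the threshold is higher. The proof below borrows from [3] the idea of replacing the small entries of a vector by a sparse vector.

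*Theorem 3:* For every profile $M$ and $1\le N\le m$,

$$\rho_{2N}\le\theta_N\le\tfrac54\rho_{2N}.$$

*Proof:* The first inequality is (6). For the second, let $u$ and $\mathcal J$ attain $\theta_N$. We may assume that $\mathcal J$ indexes $N$ largest entries of $u$. Let $v$ agree with $u$ on $\mathcal J$ and vanish elsewhere, and put $s:=\|v\|_1/N$. The entries of $u-v$ lie in $[0,s]$, and their sum is at most $Ns$.

Choose the $\min\{N,m-N\}$ indices in $\mathcal J_c$ at which $Mv$ is largest. Let $w$ equal $s$ at these indices and $0$ elsewhere. Then

$$w^TMv\ge(u-v)^TMv,\qquad\|w\|_2^2\le Ns^2\le\|v\|_2^2.$$

The vector $x:=2v+w$ is $2N$-sparse and satisfies $\|x\|_2^2\le5\|v\|_2^2$. Since $w^TMw\ge0$,

$$x^TMx\ge4v^TMv+4w^TMv\ge4v^TMu\ge4\theta_N\|v\|_2^2.$$

Hence $\rho_{2N}\ge\frac45\theta_N$. ■

*Corollary 2:* If $\Phi\in\mathcal D(M)$ and $\rho_{2N}<\frac45$, then every solution of (1) satisfies

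$$\|\alpha^\delta-\alpha^o\|_2\le\frac{4(\epsilon+\delta)+5\xi/\sqrt N}{(1-\frac54\rho_{2N})^{3/2}}.$$

For every even $N$, there are a profile $M$ with $\rho_{2N}=\frac45$ and a dictionary in $\mathcal D(M)$ that fails on a set of size $N$.

*Proof:* The bound follows from Theorems 1(c) and 3.

For the second claim, let $|\mathcal J|=N$ and $|\mathcal J_c|=5N/2$. Let the off-diagonal entries of $M$ be $3/(5(N-1))$ within $\mathcal J$, $2/(5N)$ between $\mathcal J$ and $\mathcal J_c$, and $0$ within $\mathcal J_c$. The positive vector $h$ equal to $1$ on $\mathcal J$ and $\frac25$ on $\mathcal J_c$ satisfies $Mh=h$. Thus $\|M\|_2=1$, and $I-M$ is the Gram matrix of some $\Phi\in\mathcal D(M)$ with $\Phi h=0$. Since $\|h_{\mathcal J}\|_1=\|h_{\mathcal J_c}\|_1$, this $\Phi$ fails on $\mathcal J$, and $\theta_N\ge1$. Theorem 3 then gives $\rho_{2N}\ge\frac45$.

Conversely, let $x\ge0$ be $2N$-sparse. Then $\|x_{\mathcal J}\|_0\|x_{\mathcal J_c}\|_0\le N^2$, so the Cauchy–Schwarz inequality gives

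$$x^TMx\le\tfrac35\|x_{\mathcal J}\|_2^2+\tfrac45\|x_{\mathcal J}\|_2\|x_{\mathcal J_c}\|_2\le\tfrac45\|x\|_2^2.$$

Hence $\rho_{2N}=\frac45$. ■
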